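# Spectral Clustering with Many Noise Features: A Sharp Threshold for Degree Modulation in the Large-Sample Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-modulated degree (RMD) graphs give more neighbors to points of higher density, so that spectral clustering can find valleys that the $k$-NN graph misses. We determine how unequal the degrees must be when a fixed bounded signal is padded with $d$ independent noise features, each having a symmetric unimodal density $h$ with Gaussian-type tails. We study the large-sample limit of the normalized graph Laplacian on a truncated support, and let $d\to\infty$.

Suppose that the signal is one-dimensional, and that its spectral gap first crosses below that of the noise when both densities are raised to a power $\beta_*>1$. Then the critical ratio of largest to smallest degree is $\exp\{d\,\mathrm{KL}(h_{\beta_*}\|h)+o(d)\}$, where $h_\beta\propto h^\beta$. Below this ratio, for every modulation, the first $d+1$ eigenfunctions have vanishing degree-weighted correlation with the cluster, given the rank. Above it, an explicit monotone modulation makes the Fiedler function correlated with the cluster. For symmetric signals, and modulations that vary little on the very top ranks, the clustering error jumps from exactly $1/2$ to exactly $0$.

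## 1 Introduction

The output of spectral clustering depends on the graph built from the data (Maier et al., 2013). Qian and Saligrama (2013) turned this dependence into a tool for unbalanced, proximal clusters; see also Aksoylar et al. (2016). Their RMD graph gives a point of density rank $p\in[0,1]$ about $k\rho(p)$ neighbors, where $\rho(p)=\lambda+2(1-\lambda)p$. Valleys of low rank then become cheaper to cut. The natural way to improve the method is to allow a steeper $\rho$. We ask how steep it has to be.

Known limitations of spectral clustering concern a fixed graph or a family with a few parameters. Nadler and Galun (2006) explain failures by comparing relaxation and exit times. Chu et al. (2020, 2023) construct densities on which particular weightings give poor cuts, and propose weightings with Cheeger–Buser guarantees. Hoffmann et al. (2022) analyze weights that are powers of the density, for nearly separated clusters in fixed dimension. It is also well known that irrelevant features mask density-based scores (Zimek et al., 2012). These works give neither an eigenfunction bound that is uniform over all density-dependent weights nor a threshold for the modulation needed.

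We obtain both, for the large-sample operator of a bounded signal padded with independent noise features satisfying (1) below. The idea is that on each level set of the joint density, the signal is distributed nearly as a power $g^\beta$ of its own density $g$. A modulation can only choose how to weight these levels. Levels with $\beta>1$ have deeper valleys but are exponentially rare, and the degrees must make up for their rarity.

Section 2 defines the model, and Section 3 builds coordinates adapted to the level sets. Section 4 states the lower bounds and a construction, which match for one-dimensional signals whose gap crosses that of the noise. Section 5 gives examples. Proofs are in the appendix.

## 2 Problem Definition

A data point is $(x,y)\in\mathcal X\times\mathbb R^d$, where $\mathcal X\subset\mathbb R^s$ is a bounded connected Lipschitz domain. The signal $x$ has density $g\propto e^{-V}$, with $V$ Lipschitz and $\inf V=0$. Each noise feature has density $h\propto e^{-U}$, where $U\in C^2(\mathbb R)$ is even, $U(0)=0$, and for some $L$,
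$$|U''|\le L,\qquad tU'(t)\ge t^2/L.\tag{1}$$
This includes Gaussian noise and does not require log-concavity.

For $\beta>0$ define the probability densities $g_\beta\propto g^\beta$ and $h_\beta\propto h^\beta$. Write $\bar\phi(\beta)=\int\phi\,h_\beta$ and
$$I(\beta)=\mathrm{KL}(h_\beta\|h),\qquad\text{so that}\quad I'(\beta)=(1-\beta)\bar U'(\beta).$$
The function $\bar U$ is smooth with $\bar U'<0$. Since $\beta\int tU'h_\beta=1$, we have $\bar U(\beta)\asymp1/\beta$.

Put $W(y)=\sum_iU(y_i)$ and $H=V(x)+W(y)$. The *level* $\beta=\beta(x,y)$ of a point is defined by $\bar U(\beta)=H/d$. Typical points have $\beta\approx1$.

Qian and Saligrama assume a compactly supported density that is bounded below. We therefore fix $\beta_0\in(0,1)$ and let the data distribution $\mu$ have density
$$f\propto e^{-H}\quad\text{on }\Omega=\{\beta>\beta_0\}.$$
This discards exponentially little mass. By Chernoff's bound and Cramér's theorem, for fixed $B>1$ and large $d$,
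$$e^{-dI(B)-o(d)}\le\mu(\beta\ge B)\le2e^{-dI(B)}.\tag{2}$$

The rank of a point is $p=\mu\{f\le f(x,y)\}$. Each of $p,f,H,\beta$ determines the others.

**Definition 1.** A *modulation* is a measurable $\rho:[0,1]\to(0,\infty)$ with finite *range* $\sup\rho/\inf\rho$. It may depend on $d$, $g$ and $h$. It is *$\kappa$-tame* if its range is at most $e^{\kappa d}$ and it varies by at most a factor $2$ on $[1-e^{-\kappa d},1]$.

### 2.1 Limit Operators

Let $w,m$ be measurable functions of $H$, bounded away from $0$ and $\infty$ on $\Omega$. On $H^1(\Omega)$ consider
$$\mathcal E(u)=\int_\Omega|\nabla u|^2w,\qquad\mathcal M(u)=\int_\Omega u^2m.$$
Let $0=\Lambda_1<\Lambda_2\le\cdots$ be the eigenvalues of $\mathcal E$ relative to $\mathcal M$. A *Fiedler function* is an eigenfunction for $\Lambda_2$.

These forms describe the large-sample limits of graph Laplacians with density-dependent bandwidths and weights (Ting et al., 2010). They cover $k$-NN, $\epsilon$- and self-tuning graphs, normalized or not.

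In an RMD graph in dimension $D=s+d$, a point has about $k\rho$ neighbors within a distance proportional to $(\rho/f)^{1/D}$. Accordingly, the *normalized RMD operator* is given by
$$m=f\rho,\qquad w=(\rho/f)^{2/D}f\rho.\tag{3}$$
Let $\mu_\rho\propto\rho\mu$ be the degree-weighted probability measure. We give the eigenfunctions of (3) unit norm in $L^2(\mu_\rho)$.

### 2.2 Signal and Noise Gaps

Let $0=\gamma_1(\beta)<\gamma_2(\beta)\le\gamma_3(\beta)\le\cdots$ be the eigenvalues of the form $\int_{\mathcal X}|\nabla\psi|^2g_\beta$ in $L^2(g_\beta)$. When $\gamma_2(\beta)$ is simple, let $\varphi_\beta$ be its unit eigenfunction. The noise gap is
$$\nu(\beta)=\inf_\psi\frac{\int\psi'^2h_\beta}{\mathrm{Var}_{h_\beta}\psi}.$$
Odd $\psi$ suffice here: bound the variance by $\int(\psi-\psi(0))^2h_\beta$ and treat the two half-lines separately. For standard Gaussian noise,
$$\nu(\beta)=\beta,\qquad I(\beta)=\tfrac12(\log\beta-1+1/\beta).$$

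Throughout, $\varepsilon=d^{-1/2}$. Constants $c,C$ and the meaning of "large $d$" may depend on $g$, $h$ and fixed parameters such as $\beta_0,B,\kappa$. They never depend on $w$, $m$ or $\rho$.

## 3 Level-Set Coordinates: Main Steps

A modulation can be arbitrarily rough, so we cannot expand it in a Taylor series. Instead we change coordinates so that it no longer depends on $x$.

**(1) A transversal field.** For $z\in\mathbb R^d$ define $\beta(z)$ by $\bar U(\beta(z))=W(z)/d$. Set
$$\tau_\beta(t)=e^{\beta U(t)}\int_t^\infty\big(U-\bar U(\beta)\big)e^{-\beta U},\qquad Y(z)=\big(\tau_{\beta(z)}(z_i)\big)_{i\le d},\qquad\xi=\frac{Y}{Y\cdot\nabla W}.$$

**(2) A shear.** Let $\Phi_t$ be the flow of $\xi$, and replace $y$ by $z=\Phi_{V(x)}(y)$. Since $\xi\cdot\nabla W=1$, we have $W(z)=H(x,y)$ and $\beta(z)=\beta(x,y)$. Write $\partial_x,\partial_z$ for gradients in the new coordinates.

**Proposition 1.** *Fix $B>1$. Let $\Omega_B=\Omega\cap\{\beta<B\}$ and $\mathcal Z_B=\{z:\beta_0<\beta(z)<B\}$. For large $d$, the map $(x,y)\mapsto(x,z)$ is a bi-Lipschitz bijection from $\Omega_B$ to $\mathcal X\times\mathcal Z_B$. Uniformly on this set, $|z-y|\le C\varepsilon$, $|\nabla\beta|\le C\varepsilon$, and*
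$$dx\,dy=(1+O(\varepsilon^2))\,e^{-\beta(z)V(x)}\,dx\,dz,\tag{4}$$
$$|\nabla_xu-\partial_xu|\le C\varepsilon|\partial_zu|,\qquad|\nabla_yu-\partial_zu|\le C\varepsilon^2|\partial_zu|.\tag{5}$$

Thus under every $\mu_\rho$, the conditional density of $x$ given $z\in\mathcal Z_B$ is $(1+O(\varepsilon^2))g_{\beta(z)}$. Up to this error, $z$ says no more about the signal than the rank does.

**(3) Projection.** At fixed $z$, let $P_J$ be the orthogonal projection in $L^2(g_{\beta(z)})$ onto the first $J$ signal eigenfunctions. Thus
$$P_1u=c_1(z),\qquad P_2u=c_1(z)+c_2(z)\varphi_{\beta(z)}(x).$$

**Remark.** That conditioning on a sum tempers the marginals is the equivalence of ensembles (Diaconis and Freedman, 1988). Reading the temperature from the divergence of a transversal field is due to Rugh (1997) and Jepps et al. (2000). We take $\tau_\beta$ to solve a Stein equation (Stein, 1986), which makes this divergence nearly constant on the whole level set, including its atypical points. The projection step follows the Born–Oppenheimer scheme and uses IMS localization (Simon, 1983).

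## 4 Analysis

We begin with an estimate that holds for all weights, whatever their range.

**Theorem 2.** *Fix $B>1$. For large $d$ and all $w,m$ as in Section 2.1, the following hold.*

*(a) If $\nu<\gamma_2$ on $[\beta_0,B]$, every eigenfunction $u$ with eigenvalue at most $\Lambda_{d+1}$ satisfies*
$$\int_{\Omega_B}\big((u-P_1u)^2+|\nabla_xu|^2\big)w\le\frac Cd\,\mathcal E(u).$$

*(b) If $\gamma_2<\gamma_3$ on $[\beta_0,B]$, every Fiedler function $u$ satisfies*
$$\int_{\Omega_B}(u-P_2u)^2w\le\frac C{\sqrt d}\,\mathcal E(u).$$

**Remark.** By (2), $\Omega_B$ omits exponentially few points. In case (a), the signal coordinates receive there only the share of energy of an average coordinate, up to a constant. Case (b) needs no comparison with the noise gap, so it also covers noise of very small amplitude.

For RMD graphs this gives a lower bound on the range.

**Theorem 3.** *Assume case (a) or (b) of Theorem 2, and put $J=1$ or $J=2$ respectively. Let $0<\kappa<I(B)$, let $\rho$ have range at most $e^{\kappa d}$, and let $u$ be an eigenfunction of (3) of the kind covered by that case. For large $d$:*

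*(i) We have*
$$\mu_\rho(\Omega\setminus\Omega_B)\le2e^{-(I(B)-\kappa)d},\qquad\int_{\Omega_B}(u-P_Ju)^2d\mu_\rho\le Cd^{-1/J}.$$

*(ii) Suppose $\rho$ is $\kappa$-tame. Let $\iota$ be a Euclidean isometry preserving $\mathcal X$ and $g$, and in case (b) also $\varphi_\beta$ for all $\beta\in[\beta_0,B]$. Then $u(\iota x,y)=u(x,y)$ exactly.*

**Remark.** For fixed $\lambda\in(0,1]$, the modulation $\lambda+2(1-\lambda)p$ is $\kappa$-tame for every $\kappa>0$ once $d$ is large. It also has $\mu_\rho\asymp\mu$, so the integral bound holds with all points weighted equally.

Next we show that the exponent $I$ is attained.

**Theorem 4.** *Let $b>1$ satisfy $\gamma_2(b)<\min\{\nu(b),\gamma_3(b)\}$, and let $\kappa>I(b)$. For large $d$ there is a nondecreasing $\kappa$-tame modulation for which the eigenvalue $\Lambda_2$ of (3) is simple and the Fiedler function, suitably signed, satisfies*
$$\|u-\varphi_b\|_{L^2(\mu_\rho)}\to0.$$
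*If $x_1\mapsto-x_1$ preserves $\mathcal X$ and $g$, and $\varphi_b$ is odd in $x_1$, then for large $d$ the sign partition of $u$ is exactly $\{x_1>0\},\{x_1<0\}$.*

For a one-dimensional signal, balanced or not, the bounds meet. Let $\mathcal X$ be an interval, and let $\mathcal C=\{x<x_0\}$ be the cluster, for a fixed $x_0\in\mathcal X$. We measure what $u$ adds to the rank by the *overlap*
$$\mathcal O(u)=\Big|\int u\,\big(\mathbf 1_{\mathcal C}-\mu_\rho(\mathcal C\mid p)\big)\,d\mu_\rho\Big|.$$
Call $\beta_*>1$ a *crossing* if $\nu<\gamma_2$ on $[\beta_0,\beta_*)$ and $\nu(b)>\gamma_2(b)$ for values of $b$ arbitrarily close to $\beta_*$.

**Theorem 5.** *Let $s=1$, let $\beta_*$ be a crossing, and put $\kappa_*=\mathrm{KL}(h_{\beta_*}\|h)$. For the operator (3) and large $d$:*

*(i) If $0<\kappa<\kappa_*$, then for every modulation of range at most $e^{\kappa d}$, each of the first $d+1$ eigenfunctions has $\mathcal O(u)\le Cd^{-1/2}$.*

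*(ii) If $\kappa>\kappa_*$, some nondecreasing $\kappa$-tame modulation has a Fiedler function, unique up to sign, with $\mathcal O(u)\ge c>0$.*

*(iii) Suppose also that $\mathcal X$ and $g$ are symmetric about $x_0$. If $0<\kappa<\kappa_*$ and $\rho$ is $\kappa$-tame, any two-way partition determined by the rank and the values of the first $d+1$ eigenfunctions misclassifies $\mu$-mass exactly $1/2$. If $\kappa>\kappa_*$, the sign of the Fiedler function in (ii) misclassifies $\mu$-mass $0$.*

## 5 Examples

### 5.1 Signals with a Valley

Suppose $g(x_0)<\min\{g(x_1),g(x_2)\}$ for some $x_1<x_0<x_2$. An example is a bimodal unbalanced Gaussian mixture restricted to a large interval.

A test function rising from $0$ to $1$ near $x_0$ shows that $\gamma_2(\beta)\to0$ as $\beta\to\infty$. Expanding $\int(\psi'-\psi/t)^2h_\beta\ge0$ for odd $\psi$ gives $\nu(\beta)\ge\beta/L$.

Shrinking the signal by a factor $\sigma$ multiplies $\gamma_2$ by $\sigma^2$. So for large $\sigma$, the number $\inf\{\beta\ge\beta_0:\sigma^2\gamma_2\le\nu\}$ lies in $(1,\infty)$. It is a crossing unless $\sigma^{-2}$ is a local minimum value of $\gamma_2/\nu$. A real function has only countably many such values. Theorem 5 therefore applies for all but countably many large $\sigma$.

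### 5.2 An Explicit Threshold

Take standard Gaussian noise and $g\propto e^{|x|}$ on $(-\frac12,\frac12)$. The function $\varphi_\beta$ is odd, and we take it positive on $(0,\frac12)$.

On that interval $\psi=xe^{-2x}$ is increasing, with $\psi(0)=\psi'(\frac12)=0$ and
$$-\psi''-\beta\psi'=4\psi+(4-\beta)\psi'.$$
Integrating against $\varphi_\beta e^{\beta x}$ shows that $\gamma_2(\beta)-4$ has the sign of $4-\beta$. Hence $\beta_*=4$, and to exponential order the critical range is
$$e^{dI(4)}=(2e^{-3/8})^d\approx1.375^d.$$

The same threshold occurs with arbitrarily weak noise. Add a second signal coordinate $x_2$, uniform on $(0,\pi/2)$, and let the Gaussian noise have any fixed variance in $(0,1]$. This leaves $I$ unchanged and gives $\nu(\beta)\ge\beta$.

For $\beta<4$ the eigenvalue $\gamma_2=4$ is now simple, with $\varphi_\beta\propto\cos2x_2$. By Theorem 3(ii), every $\kappa$-tame modulation with $\kappa<I(4)$ has Fiedler functions that are even in $x_1$. For $\kappa>I(4)$, Theorem 4 recovers the valley $x_1=0$ exactly.

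### 5.3 Unbalanced Clusters with a Deep Valley

Take standard Gaussian noise, $\beta_0=1/2$, $\ell\ge2$ and $v=e^{3\ell/4}$. Let $g\propto e^{v|x|}$ on $(-\ell'/v,\ell/v)$, where $\ell'\le\ell$ is chosen to give the left cluster any prescribed mass $\alpha\in(0,1/2]$. The valley density satisfies $g(0)\le v/(e^\ell-1)$, which tends to $0$ as $\ell$ grows.

Cauchy–Schwarz applied to $\psi(x)-\psi(0)$ gives
$$\gamma_2(\beta)\ge\beta^2v^2e^{-\beta\ell}>\beta\qquad\text{for }\beta\in[\tfrac12,\tfrac32].$$
Now $I(3/2)>0.036$. So however deep this valley is, case (a) of Theorem 3 applies, for large $d$, to every modulation of range at most $e^{0.036d}$.

### 5.4 Comments

**Order of limits.** All results concern the limit operator with exact ranks. We do not analyze finite samples whose size grows jointly with $d$.

**Error measure.** Without symmetry, the statements for exponential range weight points by degree. The exact statements hold for all points.

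**Other graphs.** Weights that use more than the value of the density, such as those of Chu et al. (2023), are outside the lower bound.

## 6 Conclusions

In this model, a density-dependent graph acts on the signal by weighting its tempered versions $g_\beta$. Reaching level $\beta>1$ costs a degree range of $\exp\{d\,\mathrm{KL}(h_\beta\|h)\}$ to exponential order. For one-dimensional signals with a crossing, this cost at $\beta_*$ is both necessary and sufficient for nonvanishing overlap. For such data, no replacement of the linear RMD rule with subexponential range achieves that overlap.

## References

- C. Aksoylar, J. Qian, V. Saligrama (2016). Clustering and community detection with imbalanced clusters. arXiv:1608.07605.
- B. Berg, T. Neuhaus (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* 68.
- T. Chu, G. Miller, N. Walkington, A. Wang (2020). Weighted Cheeger and Buser inequalities, with applications to clustering and cutting probability densities. arXiv:2004.09589.
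- T. Chu, G. Miller, N. Walkington (2023). Spectral clustering on large datasets: when does it work? arXiv:2305.06541.
- P. Diaconis, D. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* 1.
- F. Hoffmann, B. Hosseini, A. Oberai, A. Stuart (2022). Spectral analysis of weighted Laplacians arising in data clustering. arXiv:1909.06389.
- O. Jepps, G. Ayton, D. Evans (2000). Microscopic expressions for the thermodynamic temperature. *Phys. Rev. E* 62.
- T. Kato (1976). *Perturbation Theory for Linear Operators.* Springer.
- M. Maier, U. von Luxburg, M. Hein (2013). How the result of graph clustering methods depends on the construction of the graph. arXiv:1102.2075.
- B. Nadler, M. Galun (2006). Fundamental limitations of spectral clustering. *NIPS.*
- J. Qian, V. Saligrama (2013). Spectral clustering with unbalanced data. arXiv:1302.5134.
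- H. H. Rugh (1997). Dynamical approach to temperature. *Phys. Rev. Lett.* 78.
- B. Simon (1983). Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38.
- C. Stein (1986). *Approximate Computation of Expectations.* IMS.
- D. Ting, L. Huang, M. Jordan (2010). An analysis of the convergence of graph Laplacians. *ICML.*
- A. Zimek, E. Schubert, H.-P. Kriegel (2012). A survey on unsupervised outlier detection in high-dimensional numerical data. *Stat. Anal. Data Min.* 5.

## Appendix: Proofs of Theorems

We use the following standard facts.

- A simple eigenpair of the signal problem depends smoothly on $\beta$ (Kato, 1976, Ch. VII).
- Neumann eigenfunctions on a bounded Lipschitz domain are bounded.
- By Harnack's inequality, an eigenfunction that is nonnegative on a connected open set is positive there or vanishes identically there.
- On an interval, $\gamma_2$ is simple and $\varphi_\beta$ changes sign once. It is odd when $g$ is even.

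Lemmas 6–9 follow the proofs of the theorems.

### Proof of Proposition 1

Restrict $\beta(z)$ to $[\beta_0/2,2B]$, where $|z|^2\asymp d$. By Lemma 6, $Q=Y\cdot\nabla W\asymp d$, and
$$|Y|+|\nabla Q|\le C\sqrt d,\qquad\|DY\|\le C,\qquad\operatorname{div}Y=\beta Q+O(1).$$
Since $D\xi=DY/Q-Y(\nabla Q)^T/Q^2$, it follows that
$$|\xi|\le C\varepsilon,\qquad\|D\xi\|\le C\varepsilon^2,\qquad\operatorname{div}\xi=\beta+O(\varepsilon^2).\tag{6}$$

Over times $|t|\le\sup V$, the flow changes $W$ by $t$ and $\beta$ by $O(\varepsilon^2)$. So it exists for these times and gives the stated bijection. It moves points by $O(\varepsilon)$, and Grönwall's inequality gives $\|D\Phi_t-\mathrm{Id}\|\le C\varepsilon^2$.

Liouville's formula gives $\det D\Phi_{-V}(z)=\exp(-\beta(z)V+O(\varepsilon^2))$, which is (4). The chain rule gives
$$\nabla_xu=\partial_xu+(\xi(z)\cdot\partial_zu)\nabla V,\qquad\nabla_yu=(D\Phi_V)^T\partial_zu,$$
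which implies (5). Finally, $|\nabla H|$ and $|\nabla W|$ are $O(\sqrt d)$, so $|\nabla\beta|\le C\varepsilon$ in either system of coordinates. ∎

### Proof of Theorem 2

Put $J=1$ in (a) and $J=2$ in (b). Write $P=P_J$, and let $\Lambda$ be the eigenvalue of $u$. The $\gamma_j$ are continuous and $\nu$ is upper semicontinuous, so the hypothesis holds on $[\beta_0,B']$ for some $B'>B$. We use the coordinates $(x,z)$ on $\Omega_{2B'}$.

At fixed $z$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(g_{\beta(z)})$. Define a measure on $\mathcal Z_{2B'}$ by
$$d\bar w=w(W(z))\Big(\int_{\mathcal X}e^{-\beta(z)V}\Big)dz,$$
and define $\bar m$ likewise. The model forms are
$$\bar{\mathcal E}(u)=\int\big(\|\partial_xu\|^2+\|\partial_zu\|^2\big)d\bar w,\qquad\bar{\mathcal M}(u)=\int\|u\|^2d\bar m.$$

Let $\eta\in[0,1]$ be a Lipschitz function of $\beta$, equal to $1$ for $\beta\le B$ and to $0$ for $\beta\ge B'$. Then $|\nabla\eta|\le C\varepsilon$. Set
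$$v=u-Pu,\qquad\zeta=\eta^2v,\qquad S=\eta\|\partial_xu\|,\qquad T^2=\|\partial_xu\|^2+\|\partial_zu\|^2.$$
By (4) and (5), $\int T^2d\bar w\le C\mathcal E(u)$. All errors will be bounded by a multiple of
$$\Delta=\varepsilon\int ST\,d\bar w+\varepsilon^2\mathcal E(u).$$

**Step 1: bounds at fixed $z$.** The operator $\dot P=dP/d\beta$ is bounded and annihilates constants. So Poincaré's inequality gives $\|\dot Pu\|\le C\|\partial_xu\|$. Since $P$ is a spectral projection,
$$\gamma_{J+1}\|v\|^2\le\|\partial_xv\|^2\le\|\partial_xu\|^2.\tag{7}$$
Also $\partial_zv=(1-P)\partial_zu-(\dot Pu)\nabla\beta$. Therefore
$$\|\partial_zv\|\le CT,\qquad\|\zeta\|+\|\partial_x\zeta\|\le CS,\qquad\|\partial_z\zeta\|\le C\eta T.$$

**Step 2: the eigenvalue equation.** We have $\mathcal E(u,\zeta)=\Lambda\mathcal M(u,\zeta)$. By (4), (5) and Step 1, replacing $\mathcal E$ by $\bar{\mathcal E}$ changes the left side by $O(\Delta)$. Replacing $\mathcal M$ by $\bar{\mathcal M}$ changes the right side by at most $C\varepsilon^2\Lambda\mathcal M(u)=C\varepsilon^2\mathcal E(u)$.

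Next we remove $Pu$. We have $\langle Pu,\zeta\rangle=\langle\partial_xPu,\partial_x\zeta\rangle=0$. Differentiating $P\zeta=0$ gives $P\partial_z\zeta=-(\dot P\zeta)\nabla\beta$. Hence
$$|\langle\partial_z(Pu),\partial_z\zeta\rangle|\le|\nabla\beta|\big(\|\partial_zu\|\,\|\dot P\zeta\|+\|\dot Pu\|\,\|\partial_z\zeta\|\big)\le C\varepsilon ST.$$

Finally, $\bar{\mathcal E}(v,\eta^2v)=\bar{\mathcal E}(\eta v)-\int|\nabla\eta|^2\|v\|^2d\bar w$, and the last integral is $O(\Delta)$. Altogether,
$$\bar{\mathcal E}(\eta v)\le\Lambda\bar{\mathcal M}(\eta v)+C\Delta.\tag{8}$$

**Step 3: comparison.** Let $A(z)=\|\eta v\|$, so that $A\le CS$. Differentiating $A^2$, and using that $\partial_\beta\log g_\beta$ is bounded, gives
$$|\nabla A|\le\|\partial_z(\eta v)\|+C\varepsilon A\le CT.$$
Lemma 8 and (7) now yield
$$\Lambda\bar{\mathcal M}(\eta v)\le\int\big(\|\partial_z(\eta v)\|^2+(1-c)\eta^2\|\partial_xv\|^2\big)d\bar w+C\Delta.$$
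Inserting this in (8), the $z$-derivatives cancel and
$$\int\eta^2\|\partial_xv\|^2d\bar w\le C\varepsilon\Big(\mathcal E(u)\int S^2d\bar w\Big)^{1/2}+C\varepsilon^2\mathcal E(u).$$

The right side is at most $C\varepsilon\mathcal E(u)$. With (4) and (7), this proves (b).

In case (a) we have $\partial_xv=\partial_xu$. The left side then equals $\int S^2d\bar w$, so it is at most $C\varepsilon^2\mathcal E(u)$. With (4), (5) and (7), this proves (a). ∎

### Proof of Theorem 3

(i) The first bound follows from $\mu_\rho\le e^{\kappa d}\mu$ and (2).

Both $\rho$ and $f$ vary by at most $e^{Cd}$, so $w/m=(\rho/f)^{2/D}$ varies by a bounded factor. After multiplying $w$ and $m$ by constants,
$$\mathcal M(u)=\int u^2d\mu_\rho,\qquad\mathcal E(u)\asymp\int|\nabla u|^2d\mu_\rho.\tag{9}$$

By reflection symmetry, $1,y_1,\dots,y_d$ are orthogonal for both forms. On $\Omega_B$ we have $|y|^2\ge cd$, so exchangeability gives $\mathcal M(y_i)\ge c$. The min–max principle gives $\Lambda_{d+1}\le C$. Hence $\mathcal E(u)\le C$, and Theorem 2 gives the second bound.

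(ii) Suppose $u(x,y)-u(\iota x,y)$ is not identically zero, and normalize it to $\tilde u$. This is an eigenfunction with the same eigenvalue. Since $\iota$ leaves $z$ unchanged, $P_J\tilde u=0$ on $\Omega_B$. By (i), $\int_{\Omega_B}\tilde u^2d\mu_\rho\le C\varepsilon$.

Choose $B_1\in(1,B)$ with $I(B_1)>\kappa$. By (2) and tameness, $\rho$ varies by at most a factor $2$ on $\{\beta\ge B_1\}$. Let $\chi$ be a Lipschitz function of $\beta$ rising from $0$ at $B_1$ to $1$ at $B$. Apply Lemma 9(i) to $\chi\tilde u$, with $G(H)=H$ and $b=1$. It gives
$$\int_{\beta\ge B}\tilde u^2d\mu_\rho\le C\varepsilon^2\int\big(|\nabla\tilde u|^2+\tilde u^2\big)d\mu_\rho\le C\varepsilon^2.$$
For large $d$ the two bounds contradict $\mathcal M(\tilde u)=1$. ∎

### Proof of Theorem 4

**Step 1: the modulation.** Fix a small $\delta\in(0,b-1)$. Let $\rho=e^{H-G(H)}$, where $G$ is Lipschitz and
$$G'=\begin{cases}1,&\beta>b+\delta,\\ \min\{b,\max\{\beta+\delta,1\}\},&\beta\le b+\delta.\end{cases}$$
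Between levels $1$ and $b-\delta$ this is a slightly tilted flat-histogram weighting, in the sense of Berg and Neuhaus (1992).

Since $G'\ge1$, $\rho$ is nondecreasing in the rank. The logarithm of its range is
$$\int(G'-1)\,dH=d\Big(\int_1^b(\beta-1)|\bar U'(\beta)|\,d\beta+O(\delta)\Big)=d\big(I(b)+O(\delta)\big).$$
It is constant on $\{\beta>b+\delta\}$. By (2), it is $\kappa$-tame for small $\delta$ and large $d$.

**Step 2: localization.** We have $G'\le b$ everywhere, and $G'\ge\beta+\delta/4$ where $\beta\le b-\delta/4$. Applying both parts of Lemma 9 after cutting off in $\beta$ gives, for all $u\in H^1(\Omega)$,
$$\int_{|\beta-b|>\delta/2}u^2d\mu_\rho\le C_\delta\,\varepsilon^2\int\big(|\nabla u|^2+u^2\big)d\mu_\rho.\tag{10}$$

On the window $\{|\beta-b|\le\delta\}$ we have $G'=b$. There $\mu_\rho$ is proportional to the product measure $\Pi=g_b\otimes h_b^{\otimes d}$. Both measures give the window mass $1-o(1)$, by (10) with $u=1$ and by the law of large numbers. Their ratio on the window is therefore $1+o(1)$.

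Normalize as in (9), with $w/m=1$ at level $b$. Then $w/m=1+O(\delta)$ on the window.

**Step 3: the eigenfunction.** Let $\chi\in[0,1]$ be a Lipschitz function of $\beta$, supported in the window and equal to $1$ for $|\beta-b|\le\delta/2$. Testing with $\chi\varphi_b$ gives $\Lambda_2\le\gamma_2(b)+O(\delta)+o(1)$. By (10), every Fiedler function $u$ then satisfies
$$\int(\chi u)^2d\Pi=1+o(1),\qquad\int\chi u\,d\Pi=o(1),\qquad\int|\nabla(\chi u)|^2d\Pi\le\gamma_2(b)+O(\delta)+o(1).$$

By tensorization, on the orthogonal complement of $1$ and $\varphi_b$, the Dirichlet form of $\Pi$ is bounded below by $\min\{\nu(b),\gamma_3(b)\}>\gamma_2(b)$. So, after a choice of sign, $\|\chi u-\varphi_b\|^2_{L^2(\Pi)}\le C\delta+o(1)$. By (10) and the boundedness of $\varphi_b$, the same bound holds for $\|u-\varphi_b\|^2_{L^2(\mu_\rho)}$.

Letting $\delta\to0$ slowly enough with $d$ proves the convergence. Two orthonormal functions cannot both be close to $\pm\varphi_b$, so $\Lambda_2$ is simple.

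In the symmetric case, $u$ is even or odd in $x_1$ by simplicity. It is close to $\varphi_b$, so it is odd. Then $\operatorname{sign}(x_1)|u|$ has mean zero and the same Rayleigh quotient, so it equals $\pm u$. By Harnack's inequality, $u$ has no zeros off $\{x_1=0\}$. ∎

### Proof of Theorem 5

(i) Choose $B\in(1,\beta_*)$ with $I(B)>\kappa$. By Theorem 3(i) and Cauchy–Schwarz, the set $\Omega\setminus\Omega_B$ and the function $u-P_1u$ contribute $O(\varepsilon)$ to the overlap. By (4), both $\mu_\rho(\mathcal C\mid z)$ and $\mu_\rho(\mathcal C\mid p)$ equal $\int_{\mathcal C}g_\beta+O(\varepsilon^2)$ on $\Omega_B$. Hence $P_1u$, a function of $z$, contributes $O(\varepsilon^2)$.

(ii) Choose $b$ near $\beta_*$ with $\gamma_2(b)<\nu(b)$ and $I(b)<\kappa$, and apply Theorem 4. Under $\mu_\rho$ we have $\beta\to b$ in probability. So (4) gives $\mathcal O(u)\to|\int_{\mathcal C}\varphi_bg_b|$. This is positive, because $\varphi_b$ has mean zero and changes sign once.

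(iii) Below the threshold, Theorem 3(ii) shows that the partition is invariant under reflection about $x_0$. That reflection preserves $\mu$ and exchanges the two clusters, so the error is $1/2$. Above the threshold, use the last statement of Theorem 4. ∎

### Lemmas

In Lemmas 6 and 7, $\phi$ is a fixed even $C^1$ function with $|\phi'(t)|\le C(1+|t|)$, and $\beta(z)$ stays in a fixed compact subset of $(0,\infty)$. Define
$$\tau_{\beta,\phi}(t)=e^{\beta U(t)}\int_t^\infty\big(\phi-\bar\phi(\beta)\big)e^{-\beta U},\qquad Y_\phi=\big(\tau_{\beta(z),\phi}(z_i)\big)_i,$$
$$Q_\phi=Y_\phi\cdot\nabla W,\qquad F_\phi=\frac1d\sum_i\phi(z_i)-\bar\phi(\beta(z)).$$
The case $\phi=U$ gives $\tau_\beta$ and $Y$, and has $F_U=0$.

**Lemma 6.** *We have $\tau_\beta(t)/t\asymp1$. Moreover $|Y_\phi|+|\nabla Q_\phi|\le C\sqrt d$, $\|DY_\phi\|\le C$, and*
$$\operatorname{div}Y_\phi=\beta Q_\phi-dF_\phi+O(1).$$

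*Proof.* The function $\tau=\tau_{\beta,\phi}$ is odd and solves
$$\tau'-\beta U'\tau=\bar\phi-\phi.\tag{11}$$
For $r\ge t\ge1$, (1) gives $U(r)-U(t)\ge t(r-t)/L$. Hence
$$\int_t^\infty\big(1+U(r)-U(t)\big)^2e^{-\beta(U(r)-U(t))}dr\le C/t.\tag{12}$$

The derivative of $(\phi-\bar\phi)/U'$ is bounded on $[1,\infty)$. Integration by parts and (12) therefore give
$$\tau=\frac{\phi-\bar\phi}{\beta U'}+O(1/t)\qquad(t\ge1).$$
By (11), $|\tau'|\le C$, and so $|\tau|\le C|t|$. Differentiating under the integral, and using $|\phi|\le C(1+U)$ with (12), gives $|\partial_\beta\tau|\le C(1+|t|)$.

Take $\phi=U$. On $(0,\infty)$ the function $U-\bar U$ changes sign once and has zero $h_\beta$-integral, so $\tau_\beta>0$ there. Also $\tau_\beta'(0)=\bar U>0$. Together with the expansion above and compactness, this gives $\tau_\beta(t)/t\ge c$.

Finally, $DY_\phi$ is $\operatorname{diag}(\tau'(z_i))$ plus the rank-one matrix $(\partial_\beta\tau(z_i))_i(\nabla\beta)^T$. The latter has norm and trace $O(1)$, since $\nabla\beta=\nabla W/(d\,\bar U')$. Summing (11) over the coordinates gives the divergence. The bound on $\nabla Q_\phi$ follows from $|\nabla W|\le C\sqrt d$ and $\|\nabla^2W\|\le L$. ∎

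The next lemma is a law of large numbers that holds uniformly in the weight.

**Lemma 7.** *For $A\in H^1(\mathcal Z_{2B'})$,*
$$\int F_\phi^2A^2d\bar w\le C\varepsilon^2\int\big(A^2+|\nabla A|^2\big)d\bar w.$$

*Proof.* The field $\Xi=Q_\phi\xi-Y_\phi$ is tangent to the level sets of $W$. By Lemma 6 and (6), $|\Xi|\le C\sqrt d$ and $\operatorname{div}\Xi=dF_\phi+O(1)$. Also $|F_\phi|\le C$ and $|\nabla F_\phi|\le C\varepsilon$.

By tangency, $\operatorname{div}(A^2F_\phi\Xi)$ integrates to zero between any two level sets of $W$. The density of $\bar w$ is a bounded function of $W$, so its $\bar w$-integral also vanishes. Expanding the divergence gives
$$d\int F_\phi^2A^2d\bar w\le C\int A^2d\bar w+C\sqrt d\int|F_\phi A|\,|\nabla A|\,d\bar w.$$
Young's inequality completes the proof. ∎

**Lemma 8.** *In the setting of the proof of Theorem 2, every $A\in H^1(\mathcal Z_{2B'})$ vanishing for $\beta\ge B'$ satisfies*
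$$\Lambda\int A^2d\bar m\le\int\Big((1+C\varepsilon^2)|\nabla A|^2+C\varepsilon|A|\,|\nabla A|+(1-c)\gamma_{J+1}(\beta)A^2\Big)d\bar w.$$

*Proof.* **Case (b).** Use the test function $\psi=A(z)\varphi_{\beta(z)}(x)$, extended by zero. By (4), for every constant $t$,
$$\mathcal M(\psi-t)\ge(1-C\varepsilon^2)\int A^2d\bar m.$$
Also $\|\partial_x\psi\|^2=\gamma_2A^2$ and $\|\partial_z\psi\|\le|\nabla A|+C\varepsilon|A|$. Insert these bounds into $\Lambda_2\min_t\mathcal M(\psi-t)\le\mathcal E(\psi)$, using (4) and (5). The claim follows because $\gamma_2\le(1-2c)\gamma_3$ on $[\beta_0,B']$.

**Case (a).** We prove the bound without the term $C\varepsilon|A||\nabla A|$. Replacing $A$ by its root mean square over signed permutations of the coordinates preserves the integrals of $A^2$ and does not increase that of $|\nabla A|^2$. So we may assume that $A$ is invariant under these maps. The shear commutes with them.

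For each $\beta\in[\beta_0,B']$ there is an odd smooth $\psi$, with compactly supported derivative, such that
$$r_\psi(\beta):=\frac{\int\psi'^2h_\beta}{\int\psi^2h_\beta}<\gamma_2(\beta).$$
Replace $\psi'$ by $(\psi'^2+\delta^2)^{1/2}$ with $\delta$ small, keeping $\psi(0)=0$. The inequality persists. Now $\psi'\ge\delta$, and $\psi',\psi''$ are bounded. By compactness, $[\beta_0,B']$ is covered by finitely many open intervals, on each of which one such $\psi$ has $r_\psi\le(1-3c)\gamma_2$.

Suppose first that $A$ is supported where $\beta$ lies in one of these intervals. Put
$$\Theta_i=\psi(z_i)\Big/\Big(\sum_j\psi(z_j)^2\Big)^{1/2}.$$
The functions $1,A\Theta_1,\dots,A\Theta_d$ are orthogonal for $\mathcal E$ and $\mathcal M$ by reflection symmetry. The last $d$ have equal Rayleigh quotients. Since $\sum_i\Theta_i^2=1$, the min–max principle with (4) and (5) gives
$$\Lambda_{d+1}\int A^2d\bar m\le(1+C\varepsilon^2)\int\Big(|\nabla A|^2+A^2\sum_i|\nabla\Theta_i|^2\Big)d\bar w.$$

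We have $\sum_j\psi(z_j)^2\ge\delta^2|z|^2\asymp d$. Therefore
$$\sum_i|\nabla\Theta_i|^2\le\frac{\sum_i\psi'(z_i)^2}{\sum_i\psi(z_i)^2}\le r_\psi+C\big(|F_{\psi^2}|+|F_{\psi'^2}|\big)\le(1-2c)\gamma_2+C\big(F_{\psi^2}^2+F_{\psi'^2}^2\big).$$
Lemma 7 now gives the claim for such $A$.

For general $A$, take smooth functions $\chi_j(\beta)$ subordinate to the cover with $\sum_j\chi_j^2=1$, and add the bounds for $\chi_jA$. We have $\sum_j|\nabla(\chi_jA)|^2\le|\nabla A|^2+C\varepsilon^2A^2$. The extra term is absorbed by decreasing $c$. ∎

**Lemma 9.** *Fix $b\ge1$ and $\delta>0$, and let $G$ be Lipschitz. For large $d$, a function $u\in H^1(\Omega)$ satisfies*
$$\int_\Omega u^2e^{-G(H)}\le C\varepsilon^2\int_\Omega|\nabla u|^2e^{-G(H)}$$
*in each of the following cases:*

*(i) $G'\le b$, and $u=0$ where $\beta<b+\delta$;*

*(ii) $G'\ge\beta+\delta$ where $\beta\le b$, and $u=0$ where $\beta>b$.*

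*Proof.* We integrate by parts in $y$ at fixed $x$.

(i) Let $Y_b=(\tau_b(y_i))_i$, so that $|Y_b|\le C\sqrt d$. By (11) and $\tau_bU'\ge0$, on the support of $u$,
$$e^{G}\operatorname{div}_y(e^{-G}Y_b)\ge d\,\bar U(b)-W(y)\ge d\big(\bar U(b)-\bar U(b+\delta)\big).$$
There is no boundary term. Hence $cd\int u^2e^{-G}\le C\sqrt d\int|u||\nabla u|e^{-G}$.

(ii) By (6), on the support of $u$,
$$e^G\operatorname{div}_y\big(e^{-G}\xi(y)\big)=\beta-G'+O(\varepsilon^2)\le-\delta/2.$$
The field $\xi$ points outward at the boundary $\beta=\beta_0$, so $\int\operatorname{div}_y(u^2e^{-G}\xi)\ge0$. Hence $\frac\delta2\int u^2e^{-G}\le C\varepsilon\int|u||\nabla u|e^{-G}$.

In both cases Cauchy–Schwarz completes the proof. ∎
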